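\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=0.95in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RT}{\mathfrak{T}}
\newcommand{\RL}{\mathfrak{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rate}{rate}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\begin{document}
\title{Tension Bounds for Leakage Resilience,\\ Tight for Binary and Square-Free Correlations}
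\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob hold $N$ independent samples of a finite correlation $(A,B)$ and want oblivious transfer (OT). Before their protocol starts, a semi-honest corrupt party learns an arbitrary function of all the samples: $r_1N$ bits if Alice is corrupt, and $r_2N$ bits if Bob is. We show that the threshold for $(r_1,r_2)$ is exactly the two-dimensional Wyner slice of the tension region in three cases: when $A$ and $B$ are arbitrarily correlated bits, when the support of $(A,B)$ has no 4-cycle, and for products of such correlations. Outside this slice the parties can extract $\Omega(N)$ OTs with error $2^{-\Omega(N)}$. In its interior they cannot extract even one.

For every finite correlation we prove the same dichotomy, with a region defined by memoryless attacks. This region contains the Wyner slice, agrees with it on both axes, and is bounded from the other side by the three-dimensional tension region. Whether it equals the Wyner slice for all correlations remains open.
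\end{abstract}

\section{Introduction}

Two parties who share many samples of a suitably correlated pair $(A,B)$ can generate oblivious transfers, and hence compute any function securely, without computational assumptions. Stored samples can leak, however. Ishai, Kushilevitz, Ostrovsky and Sahai \cite{IKOS09} introduced \emph{correlation extractors}, and showed that a sufficiently small constant rate of leakage can be repaired. How large can that rate be for a given correlation? For the OT correlation itself, the answer was found by exploiting its algebraic structure \cite{GIMS15}. To our knowledge it has not been found for any pair of dependent bits with full support, not even for the input and output of a binary symmetric channel.

We answer this question for a broad class of correlations, and the answer is \emph{tension}. Prabhakaran and Prabhakaran introduced the tension region to bound the efficiency of secure sampling \cite{PP14a}. In \cite{PP14b} they showed that a two-dimensional slice of it,
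\[
\RT_0(A;B)=\{(r_1,r_2):\ \exists Q \text{ with } A-Q-B,\ \ I(B;Q|A)\le r_1,\ \ I(A;Q|B)\le r_2\},
\]
bounds the information that a protocol must send in each direction. They proposed tension as a basic measure of correlation and asked for a better understanding of it. In both applications tension gives only an impossibility result. Here we prove a matching possibility result: for the correlations in our class, $\RT_0$ describes exactly how much leakage to each party makes the correlation useless.

\paragraph{Why Tension?}
Suppose that $Q$ makes $A$ and $B$ conditionally independent. A corrupt Alice can obtain $Q^N$ from about $N\cdot I(B;Q|A)$ leaked bits, and a corrupt Bob from about $N\cdot I(A;Q|B)$. The parties are then no better off than if they had drawn $Q^N$ in public and sampled their shares locally, so OT is impossible. The difficulty lies in the other direction. The adversary may leak any function of the $N$ samples, and what it leaks to Alice need have nothing in common with what it would leak to Bob. One protocol has to withstand all of these attacks.

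\subsection{Overview of Results and Techniques}

Throughout, alphabets are finite, parties are semi-honest and computationally unbounded, and leakage takes place before the protocol. Call $(r_1,r_2)$ \emph{tolerable} if $\Omega(N)$ OTs can be extracted with error $2^{-\Omega(N)}$ under leakage at these rates. Call it \emph{fatal} if, for large $N$, not even one OT can be extracted with error $1/50$. A correlation is \emph{square-free} if its support, viewed as a bipartite graph, has no 4-cycle. We prove three results.
\begin{enumerate}
\item \emph{A dichotomy for every correlation} (Theorem~\ref{thm:dichotomy}). We define a region $\RL(A;B)$ in terms of attacks that treat the samples independently and identically. Rates outside $\RL$ are tolerable, and rates in its interior are fatal. So neither allowing global attacks nor demanding linear output and exponentially small error moves the threshold.
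\item \emph{The exact threshold} (Theorem~\ref{thm:exact}). We have $\RL=\RT_0$ for every pair of bits, every square-free correlation, and every product of independent correlations of these two kinds.
\item \emph{Tension bounds for every correlation} (Theorem~\ref{thm:general}). The region $\RL$ contains $\RT_0$ and meets the axes where $\RT_0$ does. Moreover, $(r_1,r_2)$ is tolerable whenever $(r,r,r)$ lies outside the three-dimensional tension region, for $r=r_1+r_2$.
\end{enumerate}
The second result covers all channels with binary input and output and all erasure channels, under any input distribution. It also covers string OT and oblivious linear evaluation over any finite field. For example, take a uniform bit sent through a binary symmetric channel with crossover probability $0<\delta<\frac12$. The threshold for equal rates $r_1=r_2$ is
\begin{equation}\label{eq:bsc}
h(\delta)-h\Big(\frac{1-\sqrt{1-2\delta}}{2}\Big),
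\end{equation}
where $h$ is the binary entropy function. At $\delta=\frac14$ this is about $0.21$ bits per sample.

The constants in $\Omega(\cdot)$ depend on the correlation and the rates. They come from compactness arguments, and we do not estimate them. We also do not decide the points on the boundary of $\RL$.

\subsubsection*{Extraction and Memoryless Leakage}
If both corrupt parties would see the same $Q$ with $A-Q-B$, their posterior distributions obey a family of inequalities, all instances of Jensen's inequality. Each term in these inequalities involves at most one party's posterior. They therefore make sense for any two memoryless leaks, and we call a pair of leaks satisfying all of them a \emph{pseudo-resolution}. The region $\RL$ consists of the rates of pseudo-resolutions.

An OT violates one of the inequalities, so a pseudo-resolution defeats every protocol. Conversely, a violated inequality tells the parties how to filter their samples into bits that rarely disagree, in such a way that neither corrupt party can locate the disagreements. The XOR of many such bits is an almost unleaked binary symmetric channel. Combiners then give one protocol that works for all memoryless leaks of the given rates. Finally we show that, on a random small fraction of the samples, arbitrary leakage is dominated by a mixture of memoryless leaks of nearly the same rate.

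\subsubsection*{Pseudo-Resolutions vs.\ Tension}
It remains to replace a pseudo-resolution by a single variable $Q$ of no larger rates. For square-free correlations, the inequalities force the corrupt parties to know the entire sample often enough that $Q$ can be written down. For bits we use duality. Every supporting line of $\RT_0$ comes with a bi-affine function lying above a weighted sum of two entropies. We show that a sum of two logarithms fits in between, and that one of our inequalities controls this sum.

\subsection{Related Work}

Gupta, Ishai, Maji and Sahai \cite{GIMS15} determined the threshold for the OT correlation, which is $r_1+r_2=1$ in our units. Extractors for inner-product correlations, and two-message extractors with linear output, appear in \cite{GIMS15,BMN17,BGMN18}. Block, Maji and Nguyen \cite{BMN17} bounded the resilience of a general correlation from above using the simple partition number, a combinatorial relative of Wyner's common information \cite{Wyn75,Wit76}. The attack through $Q$ described above is the entropic form of their attack and of the simulation argument in \cite{DKS99}. We do not claim it as new.

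Unfair, elastic and weak channels \cite{DKS99,DFMS04,Wul09,CDLR16,HMSS19} restrict the leakage from each sample separately, whereas here only its total length is bounded. From that literature we take the one-sided OT combiners \cite{CK88,DKS99} and the practice of measuring leakage about the event that two output bits differ \cite{Wul09,HMSS19}. Our filtering step is a form of advantage distillation \cite{Mau93,OW93}, which was applied to OT in \cite{CDLR16,HMSS19}. The reduction to memoryless leakage draws on entropy sampling \cite{NZ96}, on decompositions of high-entropy distributions into structured parts \cite{GLMWZ16}, and on the notion of entropic independence \cite{AJKPV22}.

\section{Preliminaries}

\paragraph{Notation.}
The pair $(A,B)$ has distribution $p$ on a finite set $\cA\times\cB$. We write $\cP(\cA)$ for the set of distributions on $\cA$, and $\ip{\alpha}{u}=\sum_a\alpha(a)u(a)$. The notation $A-Q-B$ means $I(A;B|Q)=0$. Logarithms are binary, except for $\ln$. Distance between distributions means statistical distance.

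We write $P\preceq_{t,\gamma}P'$ if $P(S)\le 2^tP'(S)+\gamma$ for every event $S$. This holds if the likelihood ratio of $P$ to $P'$ exceeds $2^t$ with $P$-probability at most $\gamma$. The relation is preserved by mixtures and by applying the same randomized map to both sides. Also, $P\preceq_{t,\gamma}P'\preceq_{t',\gamma'}P''$ implies $P\preceq_{t+t',\,\gamma+2^t\gamma'}P''$.

We use the following standard form of rejection sampling (cf.\ \cite{HJMR10}).

\begin{lemma}\label{lem:reject}
Suppose $P_{XW}\preceq_{t,\gamma}P_X\times R$ for some distribution $R$ and some $t\ge0$, and let $j\ge1$. Then $W$ can be generated from public coins independent of $X$ together with a message of at most $t+\log j+2$ bits, computed from $X$ and the coins. The resulting joint distribution with $X$ is within $\gamma+e^{-j}$ of $P_{XW}$.
\end{lemma}
\begin{proof}
The measure $P'_x=\min(P_{W|X=x},2^tR)$ has mass at least $1-\gamma$ on average over $x$. Draw $\lceil j2^t\rceil$ public samples from $R$, accept each with probability $2^{-t}\,dP'_x/dR$, and send the index of the first accepted one (any index if there is none). The distribution of the selected sample is at least $(1-e^{-j})P'_x$.
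\end{proof}

\paragraph{Extracting Oblivious Transfer.}
An \emph{OT} gives Alice bits $(x,s)$ and Bob bits $(y,z)$, uniformly distributed subject to $s\oplus z=xy$. This is the usual random OT correlation, relabeled.

Alice holds $A^N$ and Bob holds $B^N$, drawn from $p^N$. They have private coins and a noiseless channel, and they follow the protocol. Coins and messages take finitely many values, and coins may have arbitrary real biases. A party's \emph{view} consists of its share, its coins, the transcript and its leakage. A protocol extracts $m$ OTs with \emph{error} $\eps$ if the following holds for each party. The joint distribution of both outputs and that party's view is within $\eps$ of one in which the outputs are $m$ independent OTs and the view is generated from that party's output alone.

Under \emph{leakage at rates $(r_1,r_2)$}, we require this whenever Alice's leakage is a function of $(A^N,B^N)$ with at most $r_1N$ output bits and Bob's is one with at most $r_2N$ output bits. By averaging, the functions may also depend on independent coins known to the corrupt party. The pair $(r_1,r_2)$ is \emph{tolerable} if, for some $c>0$ and all large $N$, one can extract at least $cN$ OTs with error $2^{-cN}$. It is \emph{fatal} if, for all large $N$, no protocol extracts one OT with error $1/50$.

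We rely on one result about extraction. It is the extractor of \cite{IKOS09} combined with the constant-rate reduction of OT to the binary symmetric channel \cite{HIKN08}.

\begin{proposition}[\cite{IKOS09,HIKN08}]\label{prop:ikos}
There is a constant $\kappa_0>0$ such that $(\kappa_0,\kappa_0)$ is tolerable for the correlation consisting of two uniform bits that differ with probability $1/4$.
\end{proposition}

\subsection{Tension}

The tension region of \cite{PP14a} is
\[
\RT(A;B)=\{(r_1,r_2,r_3):\ \exists Q \text{ with } I(B;Q|A)\le r_1,\ I(A;Q|B)\le r_2,\ I(A;B|Q)\le r_3\}.
\]
It is closed and convex, and $Q$ may be restricted to $|\cA||\cB|+2$ values \cite{PP14a}. The region $\RT_0(A;B)$ is its slice at $r_3=0$, which we call the \emph{Wyner slice}. The minimum of $r_1+r_2$ over $\RT_0(A;B)$ is Wyner's common information minus $I(A;B)$.

\section{Extraction vs.\ Memoryless Leakage}

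Only the posterior distribution that a leak induces is relevant, so we describe leaks by their posteriors. A \emph{model} for Bob is a probability measure $\sigma$ on $\cB\times\cP(\cA)$. It describes the experiment in which $(B,\alpha)\sim\sigma$ is shown to Bob and $A$ is drawn from $\alpha$. A model is a \emph{leak} if $(A,B)\sim p$ in this experiment. We then refer to it by the random distribution $\alpha$, and put
\[
\rate(\alpha)=I(A;\alpha|B)=H(A|B)-\Ex H(\alpha).
\]
Leaks $\beta\in\cP(\cB)$ for Alice are defined symmetrically. In the weak topology, the set of all models is compact, and so is the set of leaks of rate at most $r$. A leak acts on $k$ samples independently, and gives the posterior $\alpha^k=\alpha_1\times\dots\times\alpha_k$.

Given positive functions $u_0,u_1$ on $\cA^k$ and $v_0,v_1$ on $\cB^k$, let $Z_i=\Ex[u_i(A^k)v_i(B^k)]$ for $i=0,1$. We write $\Ex_0$, $\Pr_0$ and $\Var_0$ for the distribution reweighted by $u_0(A^k)v_0(B^k)/Z_0$.

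\begin{definition}
A pair of leaks $(\beta,\alpha)$ is a \emph{pseudo-resolution} if, for all $k\ge1$ and all positive $u_0,u_1,v_0,v_1$,
\begin{equation}\label{eq:J}
\Ex_0\log\frac{\ip{\alpha^k}{u_1}}{\ip{\alpha^k}{u_0}}+\Ex_0\log\frac{\ip{\beta^k}{v_1}}{\ip{\beta^k}{v_0}}\ \le\ \log\frac{Z_1}{Z_0}.
\end{equation}
The \emph{leakage region} $\RL(A;B)$ is the set of $(r_1,r_2)$ for which some pseudo-resolution has $\rate(\beta)\le r_1$ and $\rate(\alpha)\le r_2$.
\end{definition}

By bounded convergence, \eqref{eq:J} extends to nonnegative $u_0,v_0$ with $Z_0>0$. Indeed, $Z_0$ times its first term is $\Ex\big[v_0(B^k)\ip{\alpha^k}{u_0}\log(\ip{\alpha^k}{u_1}/\ip{\alpha^k}{u_0})\big]$, and $x\log x$ is continuous at $0$.

If $A-Q-B$, then $\beta=p_{B|Q}$ and $\alpha=p_{A|Q}$ are leaks of rates $I(B;Q|A)$ and $I(A;Q|B)$. Under $\Pr_0$, the distribution of $Q^k$ is reweighted by $\ip{\alpha^k}{u_0}\ip{\beta^k}{v_0}/Z_0$. So the product of the two ratios in \eqref{eq:J} has mean $Z_1/Z_0$, and Jensen's inequality gives \eqref{eq:J}. Hence
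\begin{equation}\label{eq:easy}
\RT_0(A;B)\subseteq\RL(A;B).
\end{equation}

\begin{theorem}\label{thm:dichotomy}
Let $(A,B)$ be any finite correlation, and let $r_1,r_2\ge0$.
\begin{enumerate}
\item[(a)] If $(r_1,r_2)\in\RL(A;B)$, then $(r_1+\eta,r_2+\eta)$ is fatal for every $\eta>0$.
\item[(b)] If $(r_1,r_2)\notin\RL(A;B)$, then $(r_1,r_2)$ is tolerable.
\end{enumerate}
\end{theorem}

\subsection{The Attack}

\begin{lemma}\label{lem:var}
Let $(\beta,\alpha)$ be a pseudo-resolution. For all $u_0,v_0\ge0$ with $Z_0>0$, and all real functions $f$ of $A^k$ and $g$ of $B^k$,
\[
\Ex_0\Var_0(f\mid B^k,\alpha^k)+\Ex_0\Var_0(g\mid A^k,\beta^k)\ \le\ \Ex_0(f-g)^2 .
\]
\end{lemma}
\begin{proof}
By continuity, assume $u_0,v_0>0$. Under $\Pr_0$, Bob's posterior is proportional to $\alpha^ku_0$ and Alice's to $\beta^kv_0$. Apply \eqref{eq:J} with $u_1=u_0e^{tf}$ and $v_1=v_0e^{-tg}$, and expand around $t=0$. The first-order terms cancel. The second-order terms give the inequality with $\Var_0(f-g)$ on the right.
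\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(a)]
Let $(\beta,\alpha)$ witness $(r_1,r_2)\in\RL$. Given $B^N$, the likelihood ratio of the distribution of $(A^N,\alpha^N)$ to the product of its marginals is $\prod_i\alpha_i(A_i)/p(A_i|B_i)$. Its logarithm is a sum of i.i.d.\ terms of mean $\rate(\alpha)$. Apply the law of large numbers, and then Lemma~\ref{lem:reject} for each value of $B^N$. It follows that Bob can generate $\alpha^N$, up to distance $o(1)$, from $(r_2+\eta)N$ leaked bits. The same argument applies to Alice. So a protocol with error $\eps$ at rates $(r_1+\eta,r_2+\eta)$ has error $\eps'=\eps+o(1)$ against the leaks $\beta$ and $\alpha$.

Let $(x,s)$ and $(y,z)$ be its outputs and $M$ its transcript. Define
\[
F=(-1)^s\,\one[x=0],\qquad G=(-1)^z,\qquad f=\Ex[F\mid A^N,M],\qquad g=\Ex[G\mid B^N,M].
\]
The probability of any transcript given the shares has the form $u_0(A^N)v_0(B^N)$. Given the shares and $M$, the coins of the two parties are independent, and the distribution of each party's coins depends only on $M$ and that party's share. Apply Lemma~\ref{lem:var} for each transcript, average, and add $\Ex(F-f)^2+\Ex(G-g)^2$ to both sides. This gives
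\[
\Ex\Var(F\mid\text{Bob's view})+\Ex\Var(G\mid\text{Alice's view})\ \le\ \Ex(F-G)^2 .
\]
For an ideal OT the three terms are $\frac14$, $\frac12$ and $\frac12$. All squared errors involved lie in $[0,4]$. Therefore $\frac34-8\eps'\le\frac12+4\eps'$, that is, $\eps'\ge\frac1{48}$.
\end{proof}

\subsection{The Extractor}

A \emph{noise protocol} uses a fixed number of samples and outputs a bit $S$ for Alice and a bit $T$ for Bob, with $\Pr[S\ne T]=\frac14$ when the samples come from $p$. Its \emph{exposure} under a model for Bob is
\[
\Ex\,\big|\Pr[S\ne T\mid\text{Bob's view}]-\tfrac14\big|,
\]
where the samples are drawn independently from the model. Exposure to Alice is defined symmetrically. For a fixed protocol, exposure is the expectation of a continuous function of finitely many independent pairs $(B_i,\alpha_i)$. It is therefore continuous in the model.

\begin{lemma}\label{lem:filter}
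If a pair of leaks $(\beta,\alpha)$ is not a pseudo-resolution, then for every $\eps>0$ some noise protocol has exposure less than $\eps$ under both leaks.
\end{lemma}
\begin{proof}
Take functions violating \eqref{eq:J}. By scaling $u_1$ and $v_1$, we can make both terms on the left positive and the right side negative. Fix a small $\zeta>0$, and replace the four functions by a high tensor power. Under $\Pr_0$, each logarithm becomes a sum of bounded i.i.d.\ terms. So, writing $k$ for the new block length, we may assume
\begin{equation}\label{eq:filters}
Z_1\le\zeta Z_0,\qquad
\Pr\nolimits_0\big[\ip{\alpha^k}{u_0}>\zeta\ip{\alpha^k}{u_1}\big]\le\zeta,\qquad
\Pr\nolimits_0\big[\ip{\beta^k}{v_0}>\zeta\ip{\beta^k}{v_1}\big]\le\zeta .
\end{equation}
Multiplying all four functions by one constant preserves \eqref{eq:filters}. Choose the constant so that $u_0+u_1\le1$ and $v_0+v_1\le1$, and so that $w=Z_0+Z_1$ satisfies $w\le\frac14$ and $(1-2w)^m=\frac12$ for some integer $m$. Note that $mw\le\frac12$.

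The parties perform $m$ trials, each on $k$ new samples. In a trial, Alice sets $X=i$ with probability $u_i(A^k)$ for $i=0,1$, and $X=\bot$ otherwise. Bob draws $Y$ in the same way from $v_0,v_1$. Each announces whether the result is $\bot$. If neither is, Alice records $X$ and Bob records $1\oplus Y$. Otherwise both record $0$. The outputs $S$ and $T$ are the XORs of the recorded bits. The two bits of a trial differ exactly when $X=Y\ne\bot$, which has probability $w$. Hence $\Pr[S\ne T]=\frac14$.

Let $\pi_i$ be the probability, given Bob's view, that the bits of trial $i$ differ. The $\pi_i$ are i.i.d.\ with mean $w$. Conditioned on $X=Y=0$, the trial is distributed according to $\Pr_0$, and $\pi_i=\ip{\alpha^k}{u_0}/\ip{\alpha^k}{u_0+u_1}$. By \eqref{eq:filters},
\[
\Ex\big[\pi_i\,\one[\pi_i>\zeta]\big]=\Pr[\text{the bits differ and }\pi_i>\zeta]\le Z_1+\zeta Z_0\le2\zeta w .
\]
So $\Ex\pi_i^2\le3\zeta w$, and
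\[
\Ex(1-2\pi_i)^2\le(1-2w)^2+12\zeta w\le(1-2w)^2(1+48\zeta w).
\]
The conditional mean of $(-1)^{S\oplus T}$ given Bob's view is $\prod_i(1-2\pi_i)$. It has mean $\frac12$ and variance at most $(e^{24\zeta}-1)/4$. Thus the exposure to Bob tends to $0$ with $\zeta$. The argument for Alice is the same.
\end{proof}

Next we amplify. Put $\kappa=\kappa_0/8$, and define $\eps_0$ by $1+4\eps_0=2^\kappa$. Given a noise protocol $\Pi$ on $n_0$ samples, let $\Pi^{(K)}$ be the following protocol on $n=Kn_0$ samples. The parties run $\Pi$ on $K$ disjoint groups of samples. Alice announces $K$ uniform bits, and both XOR them into their outputs. They then apply Proposition~\ref{prop:ikos} to the resulting $K$ pairs of bits.

Let $W$ denote Bob's view at the start of $\Pi^{(K)}$. Call a distribution of $(A^n,W)$ \emph{safe} for $\Pi$ if it has the following form:
\begin{itemize}
\item $W=(\omega,W_1,\dots,W_n)$, where $\omega$ is constant, the pairs $(A_j,W_j)$ are i.i.d., and $W_j$ determines $B_j$;
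\item $\Pi$ has exposure at most $\eps_0$ under the model given by $B_j$ and the posterior of $A_j$ given $W_j$.
\end{itemize}

\begin{lemma}\label{lem:amplify}
Suppose the samples are drawn from $p^n$, and $P_{A^nW}\preceq_{\kappa K,\gamma}P'$ for a mixture $P'$ of safe distributions. Then $\Pi^{(K)}$ extracts $\Omega(K)$ OTs with error at most $\gamma+2^{-\Omega(K)}$ against a corrupt Bob. The constants are absolute. The symmetric statement holds for Alice.
\end{lemma}
\begin{proof}
Let $E_i=S_i\oplus T_i$, and let $V$ be Bob's view after the $K$ runs. In the real execution, the distribution $P_E$ of $E=(E_1,\dots,E_K)$ is that of $K$ independent bits of mean $\frac14$.

Under a safe distribution, the likelihood ratio of $(E,V)$ to the product of $P_E$ with the distribution of $V$ has one independent factor for each run. If $q$ is Bob's posterior probability of $E_i=1$, that factor has mean $1+\frac{16}3\Ex(q-\frac14)^2\le1+4\eps_0=2^\kappa$. By Markov's inequality, the ratio exceeds $2^{4\kappa K}$ with probability at most $2^{-3\kappa K}$. Taking mixtures and using the hypothesis, we obtain a distribution $R$ such that, in the real execution,
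\[
P_{EV}\ \preceq_{5\kappa K,\ \gamma+2^{-2\kappa K}}\ P_E\times R .
\]
By Lemma~\ref{lem:reject} with $j=K$, for large $K$ the view $V$ can be generated from at most $\kappa_0K$ bits of leakage on $E$, up to distance $\gamma+2^{-\Omega(K)}$.

Let $S'$ and $T'$ be the outputs after masking. They are $K$ independent samples of the correlation in Proposition~\ref{prop:ikos}, and $E=S'\oplus T'$. The string $T'$ is independent of $(E,V)$, and the mask is determined by $V$ and $T'$. So, up to the same distance, everything Bob knows is generated from $T'$, independent coins, and $\kappa_0K$ bits of leakage on $(S',T')$. Proposition~\ref{prop:ikos} now applies.
\end{proof}

\begin{lemma}\label{lem:universal}
Suppose $(r_1,r_2)\notin\RL(A;B)$. Then a single noise protocol has exposure less than $\eps_0$ under all leaks for Alice of rate at most $r_1$ and all leaks for Bob of rate at most $r_2$.
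\end{lemma}
\begin{proof}
Let $\cK_1$ and $\cK_2$ be these two compact sets of leaks. Call a pair of nonempty sets $U\subseteq\cK_1$ and $V\subseteq\cK_2$ \emph{good} if, for every $\eps>0$, one protocol extracts an OT with error $\eps$ against all leaks in $U$ and $V$. No element of $\cK_1\times\cK_2$ is a pseudo-resolution. By Lemma~\ref{lem:filter}, continuity of exposure, and Lemma~\ref{lem:amplify}, each element therefore lies in $U\times V$ for a good pair of relatively open sets.

If $(U,V)$ and $(U',V)$ are good, then so is $(U\cup U',V)$. To see this, run the two protocols on disjoint samples, obtaining $(x_i,s_i)$ and $(y_i,z_i)$ for $i=1,2$. Alice announces $d=x_1\oplus x_2$, and the outputs are
\[
(x_1,\ s_1\oplus s_2)\qquad\text{and}\qquad(y_1\oplus y_2,\ z_1\oplus z_2\oplus dy_2).
\]
Up to distance $O(\eps)$, these form an OT. The bit $x_1$ is hidden from Bob because both runs are secure against him. The bit $y_1\oplus y_2$ is hidden from Alice because at least one of the two independent runs is secure against her. By symmetry, we may also take unions in the second coordinate.

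Fix $\alpha\in\cK_2$, and cover $\cK_1\times\{\alpha\}$ by finitely many good open pairs $(U_i,V_i)$ with $\alpha\in V_i$. Then $(\cK_1,\bigcap_iV_i)$ is good. Finitely many such intersections cover $\cK_2$, so $(\cK_1,\cK_2)$ is good.

Now extract two OTs with error $\eps$, on disjoint samples, and output $S=x_1x_2\oplus s_1\oplus s_2$ and $T=y_1y_2\oplus z_1\oplus z_2$. For ideal OTs, $S\oplus T=(x_1\oplus y_2)(x_2\oplus y_1)$. This bit has mean $\frac14$ and is independent of either view. To make the mean exactly $\frac14$ in the real protocol, the parties publicly replace $(S,T)$ by $(0,0)$ or $(0,1)$ with a suitable probability $O(\eps)$. The exposure is $O(\eps)$.
\end{proof}

The last ingredient reduces arbitrary leakage to memoryless leakage. We prove it in Appendix~\ref{app:proofs}. Call a model for Bob \emph{$(r,\eta)$-feasible} if its distribution of $(A,B)$ is within $\eta$ of $p$ and $\Ex H(\alpha)\ge H_p(A|B)-r-\eta$.

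\begin{lemma}\label{lem:local}
For every $\eta>0$ there is $\delta>0$ such that the following holds for all large $N$ and all $n\le\delta N$. Let $L$ be any function of $(A^N,B^N)$ with at most $rN$ output bits. Let $I=(I_1,\dots,I_n)$ be an independent, uniformly random sequence of distinct positions. Then there is a random variable $\omega$, which determines $(B^N,L)$, such that
\[
P_{\omega,I,A_I}\ \preceq_{\eta n,\ 2^{-\Omega(n)}}\ P'
\]
for a distribution $P'$ of the following form. Each value of $\omega$ that occurs under $P'$ specifies Bob's share $b\in\cB^N$ and distributions $\alpha_1,\dots,\alpha_N\in\cP(\cA)$, and the empirical distribution of the pairs $(b_i,\alpha_i)$ is $(r,\eta)$-feasible. Given $\omega$, the $n$ positions are independent and uniform, and the $j$th symbol is drawn independently from $\alpha_{I_j}$. The constant in $\Omega(\cdot)$ depends only on $p$ and $\eta$.
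\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(b)]
Let $\Pi$ be the protocol of Lemma~\ref{lem:universal}, using $n_0$ samples. As $\eta\to0$, the compact sets of $(r_2,\eta)$-feasible models decrease to $\cK_2$. So for small $\eta$, the exposure of $\Pi$ is below $\eps_0$ under all these models, and likewise for Alice. Fix such an $\eta$ with $\eta n_0\le\kappa$. Let $\delta$ satisfy Lemma~\ref{lem:local} for both parties, and put $K=\lfloor\delta N/n_0\rfloor$.

Alice announces $Kn_0$ random distinct positions, and the parties run $\Pi^{(K)}$ on those samples. We may add $\omega$ to the view of the corrupt party, since this only helps that party. The distribution $P'$ of Lemma~\ref{lem:local} is then a mixture of safe distributions, with $W_j=I_j$. Lemma~\ref{lem:amplify} gives $\Omega(N)$ OTs with error $2^{-\Omega(N)}$.
\end{proof}

\section{Tension vs.\ the Leakage Region}

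\begin{theorem}\label{thm:exact}
$\RL(A;B)=\RT_0(A;B)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $(A,B)$ is square-free;
\item[(b)] $A$ and $B$ are bits;
\item[(c)] $(A,B)=(A'A'',B'B'')$, where $(A',B')$ and $(A'',B'')$ are independent pairs for which the equality holds.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:easy}, it suffices to show that the rates of any pseudo-resolution $(\beta,\alpha)$ lie in $\RT_0$.

\paragraph{(a) Square-Free Correlations.}
Fix an edge $e=(a,b)$ of the support and a number $\Lambda>1$. Let $u_0$ and $v_0$ be the indicators of $a$ and $b$. Let $u_1$ equal $\Lambda$ on the neighbors of $b$ other than $a$, and $1$ elsewhere. Let $v_1$ equal $\Lambda$ on the neighbors of $a$ other than $b$, and $1$ elsewhere. An edge on which $u_1v_1=\Lambda^2$ would complete a 4-cycle, so $Z_1\le\Lambda$. Thus \eqref{eq:J} gives
\[
\Ex\Big[\log\Big(1+\Lambda\frac{1-\alpha(a)}{\alpha(a)}\Big)\,\Big|\,e\Big]+
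\Ex\Big[\log\Big(1+\Lambda\frac{1-\beta(b)}{\beta(b)}\Big)\,\Big|\,e\Big]\le\log\frac{\Lambda}{p(e)} .
\]
Put $s_e=\Pr[\alpha(a)=1\mid e]$ and $s'_e=\Pr[\beta(b)=1\mid e]$. Divide by $\log\Lambda$ and let $\Lambda\to\infty$. By Fatou's lemma, $(1-s_e)+(1-s'_e)\le1$, so $1-s_e\le s'_e$.

Given $(A,B)=e$, let $Q=(\mathsf{left},a)$ with probability $s_e$, and $Q=(\mathsf{right},b)$ otherwise. Given $Q$, one of $A$ and $B$ is constant, so $A-Q-B$. Each party can generate a variable with this joint distribution with $(A,B)$:
\begin{itemize}
\item Bob outputs $(\mathsf{left},a)$ if $\alpha$ is the point mass at $a$, and $(\mathsf{right},B)$ if $\alpha$ is not a point mass.
\item If $\beta$ is the point mass at $b$, Alice knows $e=(A,b)$ and outputs $(\mathsf{right},b)$ with probability $(1-s_e)/s'_e$. In all other cases she outputs $(\mathsf{left},A)$.
\end{itemize}
By data processing, $I(A;Q|B)\le\rate(\alpha)$ and $I(B;Q|A)\le\rate(\beta)$.

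\paragraph{(b) Bits.}
By (a), we may assume that $p$ has full support. We may also assume that $A$ and $B$ are dependent, as otherwise $\RT_0$ contains the origin. In this part, entropies and divergences are in nats, and a distribution on $\{0,1\}$ is identified with its mean.

Fix $\lambda_1,\lambda_2>0$ and let $\Phi(x,y)=\lambda_2h(x)+\lambda_1h(y)$. Let $\Psi(p)$ be the maximum of $\Ex\,\Phi(p_{A|Q},p_{B|Q})$ over all $Q$ with $A-Q-B$. The minimum of $\lambda_1r_1+\lambda_2r_2$ over $\RT_0$ is $\lambda_1H(B|A)+\lambda_2H(A|B)-\Psi(p)$. Since $\RT_0$ is a closed, convex, upward closed subset of the nonnegative quadrant, it suffices to prove, for all such $\lambda_1,\lambda_2$, that
\begin{equation}\label{eq:goal}
\lambda_2\Ex h(\alpha)+\lambda_1\Ex h(\beta)\le\Psi(p).
\end{equation}

The function $\Psi$ is concave and $p$ is interior to the simplex, so $\Psi$ has a supporting linear functional at $p$. Evaluating it on product distributions gives a function $c(x,y)$, affine in each argument, with
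\[
c\ge\Phi\ \text{ on }[0,1]^2\qquad\text{and}\qquad\Ex\,c(A,B)=\Psi(p).
\]
Every value of an optimal $Q$ gives a point where $c=\Phi$. As $p$ is not a product distribution, there are two distinct such points, $(x_1,y_1)$ and $(x_2,y_2)$. They are interior, because $h$ has infinite slope at $0$ and $1$.

The function $x\mapsto(c-\Phi)(x,y_i)$ is $-\lambda_2h(x)$ plus an affine function, and has minimum $0$ at $x_i$. So it equals $\lambda_2D(x\|x_i)$. Likewise $(c-\Phi)(x_i,y)=\lambda_1D(y\|y_i)$. Evaluating $c-\Phi$ in both ways at $(x_1,y_2)$ and at $(x_2,y_1)$ gives
\begin{equation}\label{eq:match}
d_1:=\lambda_2D(x_1\|x_2)=\lambda_1D(y_2\|y_1),\qquad d_2:=\lambda_2D(x_2\|x_1)=\lambda_1D(y_1\|y_2).
\end{equation}
In particular $x_1\ne x_2$, $y_1\ne y_2$ and $d_1,d_2>0$.

For $t>-1$, let $\varphi_t(z)=(\ln(1+tz)-tz)/t^2$, with the limiting value $\varphi_0(z)=-z^2/2$. Then $\varphi_t''(z)=-(1+tz)^{-2}$. Choose $t>-1$ and $w>0$ such that
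\begin{equation}\label{eq:tw}
w\int_0^1\frac{1-z}{(1+tz)^2}\,dz=d_1,\qquad w\int_0^1\frac{z}{(1+tz)^2}\,dz=d_2 .
\end{equation}
This is possible because the ratio of the first integral to the second is continuous in $t$, tends to $0$ as $t\to-1$, and tends to $\infty$ as $t\to\infty$. The following claim is proved in Appendix~\ref{app:proofs}.

\begin{claim}\label{clm:tangent}
Assume \eqref{eq:tw}. Let $\lambda>0$ and $\xi_0,\xi_1\in(0,1)$ satisfy $\lambda D(\xi_1\|\xi_0)=d_1$ and $\lambda D(\xi_0\|\xi_1)=d_2$. Let $f$ be the affine function with $f(\xi_0)=0$ and $f(\xi_1)=1$. Then $1+tf>0$ on $[0,1]$, and there is an affine function $\ell$ such that $\lambda h\le w\,\varphi_t\circ f+\ell$ on $[0,1]$, with equality at $\xi_0$ and $\xi_1$.
\end{claim}

By \eqref{eq:match}, the claim applies with the \emph{same} $t$ and $w$ to $(\lambda,\xi_0,\xi_1)=(\lambda_2,x_2,x_1)$ and to $(\lambda_1,y_1,y_2)$. We obtain affine functions $f,g,\ell,\ell'$ with
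\begin{equation}\label{eq:majorize}
\lambda_2h(x)\le w\varphi_t(f(x))+\ell(x),\qquad\lambda_1h(y)\le w\varphi_t(g(y))+\ell'(y).
\end{equation}
Both are equalities at $(x_1,y_1)$, where $(f,g)=(1,0)$, and at $(x_2,y_2)$, where $(f,g)=(0,1)$.

We now use the tangent bound $\ln\rho\le\ln(1+t)+\frac{\rho}{1+t}-1$ twice. First take $\rho=(1+tz)(1+tz')$, with both factors positive. After rearranging,
\begin{equation}\label{eq:pointwise}
\varphi_t(z)+\varphi_t(z')\le\varphi_t(1)+\frac{(1-z)(1-z')}{1+t},
\end{equation}
with equality at $(1,0)$ and $(0,1)$. Second, apply \eqref{eq:J} with $k=1$, $u_0=v_0=1$, $u_1=1+tf$ and $v_1=1+tg$, and take $\rho=Z_1$. Since $\Ex f(\alpha)=\Ex f(A)$ and $\Ex g(\beta)=\Ex g(B)$, the same rearrangement gives
\begin{equation}\label{eq:averaged}
\Ex\varphi_t(f(\alpha))+\Ex\varphi_t(g(\beta))\le\varphi_t(1)+\frac{\Ex[(1-f(A))(1-g(B))]}{1+t}.
\end{equation}
These derivations assume $t\neq0$. For $t=0$, both inequalities follow by letting $t\to0$ with $f$ and $g$ fixed.

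Define
\[
c'(x,y)=w\varphi_t(1)+\frac{w(1-f(x))(1-g(y))}{1+t}+\ell(x)+\ell'(y).
\]
By \eqref{eq:majorize} and \eqref{eq:pointwise}, $c'\ge\Phi$, with equality at the interior points $(x_1,y_1)$ and $(x_2,y_2)$. The same is true of $c$. So the bi-affine function $c-c'$ vanishes, together with its gradient, at $(x_1,y_1)$. It is therefore a multiple of $(x-x_1)(y-y_1)$. It also vanishes at $(x_2,y_2)$, so $c=c'$. Finally, \eqref{eq:majorize} and \eqref{eq:averaged} give
\[
\lambda_2\Ex h(\alpha)+\lambda_1\Ex h(\beta)\le\Ex\,c'(A,B)=\Ex\,c(A,B)=\Psi(p),
\]
which is \eqref{eq:goal}.

\paragraph{(c) Products.}
Let $\alpha',\alpha''$ be the marginals of $\alpha$ on the two components, and define $\beta',\beta''$ likewise. These are leaks for the component pairs. Applying \eqref{eq:J} to functions of one component shows that $(\beta',\alpha')$ and $(\beta'',\alpha'')$ are pseudo-resolutions. Since $H(\alpha)\le H(\alpha')+H(\alpha'')$, we have $\rate(\alpha)\ge\rate(\alpha')+\rate(\alpha'')$, and similarly for $\beta$. By hypothesis, the rates of the two component pseudo-resolutions lie in the respective Wyner slices, with witnesses $Q'$ and $Q''$. Take $Q=(Q',Q'')$, with the two components generated independently.
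\end{proof}

Combining Theorems~\ref{thm:dichotomy} and~\ref{thm:exact} gives our main result.

\begin{corollary}\label{cor:main}
Let $(A,B)$ be a product of one or more independent finite correlations, each of which is a pair of bits or is square-free. For semi-honest parties, every pair of nonnegative leakage rates outside $\RT_0(A;B)$ is tolerable, and every pair in its interior is fatal.
\end{corollary}

\paragraph{Examples.}
For uniform bits that differ with probability $\delta<\frac12$, Wyner's common information is $1+h(\delta)-2h(\gamma)$, where $\gamma=(1-\sqrt{1-2\delta})/2$ \cite{Wyn75}. The minimum of $r_1+r_2$ over $\RT_0$ is therefore $2h(\delta)-2h(\gamma)$. As $\RT_0$ is convex and symmetric, this gives \eqref{eq:bsc}.

Next let $(A,B)$ be a uniform edge of a square-free graph in which Alice's vertices have degree $m_1\ge2$ and Bob's have degree $m_2\ge2$. If $A-Q-B$, the support given any value of $Q$ is a star. So $H(B|Q)/\log m_1+H(A|Q)/\log m_2\le1$, and time-sharing between $Q=A$ and $Q=B$ attains this bound. The threshold is thus the line
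\[
\frac{r_1}{\log m_1}+\frac{r_2}{\log m_2}=1 .
\]
For oblivious linear evaluation over $\mathbb{F}_q$ this is $r_1+r_2=\log q$. For 1-out-of-2 OT of $m$-bit strings from Alice to Bob, it is $r_1+r_2/m=1$.

\section{Bounding the Leakage Region Using Tension}

For an arbitrary correlation we can still construct a variable $Q$ from a pseudo-resolution, if we allow some dependence to remain given $Q$. The third coordinate of the tension region measures this dependence.

\begin{theorem}\label{thm:general}
For every finite correlation $(A,B)$,
\[
\RT_0(A;B)\ \subseteq\ \RL(A;B)\ \subseteq\ \{(r_1,r_2):\ (r,r,r)\in\RT(A;B)\text{ for }r=r_1+r_2\}.
\]
Moreover, $\RL(A;B)$ and $\RT_0(A;B)$ have the same intersection with each coordinate axis.
\end{theorem}

\begin{proof}
The first inclusion is \eqref{eq:easy}. For the second, let $(\beta,\alpha)$ witness $(r_1,r_2)\in\RL$, and let $u,v$ be positive functions on $\cA\times\cB$. For each $(a,b)$ in the support, apply \eqref{eq:J} with $u_0,v_0$ the indicators of $a,b$, and with $u_1=u(\cdot,b)$ and $v_1=v(a,\cdot)$. Average over $(a,b)\sim p$. By concavity of the logarithm, the first term becomes
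\[
\Ex\log\frac{\ip{\alpha}{u(\cdot,B)}}{\alpha(A)}\ \ge\ \Ex H(\alpha)+\Ex\log u(A,B),
\]
and the second is bounded in the same way. Also $\Ex H(\alpha)+\Ex H(\beta)\ge H(AB)-I(A;B)-r$. Hence
\[
\Ex\log\sum_{a',b'}p(a',b')\,u(a',B)\,v(A,b')-\Ex\log u(A,B)-\Ex\log v(A,B)\ \ge\ -I(A;B)-r .
\]
By the Gibbs variational principle, the left side is the maximum of
\[
H(A'B'|AB)+\Ex\log p(A',B')+\Ex\log\frac{u(A',B)}{u(A,B)}+\Ex\log\frac{v(A,B')}{v(A,B)}
\]
over all channels from $(A,B)$ to a pair $(A',B')$ in the support of $p$. This expression is continuous and concave in the channel, and affine in $(\log u,\log v)$. The channels form a compact convex set. By the minimax theorem, one channel makes the expression at least $-I(A;B)-r$ for all $u$ and $v$.

For that channel, both $(A',B)$ and $(A,B')$ must have distribution $p$, since otherwise the expression is unbounded below. Taking $u=v=1$ and using $\Ex\log p(A',B')\le-H(A'B')$, we get
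\[
I(A'B';AB)\le I(A;B)+r .
\]
Now $I(A'B';A)\ge I(B';A)=I(A;B)$, so $I(A';B|A)\le I(A'B';B|A)\le r$. In the same way, $I(A';A|B)\le r$. Finally, $I(B;A)=I(B;A')$ implies $I(B;A|A')=I(B;A'|A)\le r$. Thus $Q=A$ shows that $(r,r,r)\in\RT(A';B)=\RT(A;B)$.

For the last statement, suppose $r_1=0$, so that $\beta=p_{B|A}$ almost surely. For each $b$, apply Lemma~\ref{lem:var} with $k=1$, $u_0=v_0=1$, $g=\one[B=b]$ and $f=p(b|A)$. The second term on the left equals the right side, so $p(b|A)$ is determined by $(B,\alpha)$. Let $Q=p(\cdot|A)$. Then $A-Q-B$, $I(B;Q|A)=0$, and $I(A;Q|B)\le\rate(\alpha)\le r_2$. The other axis is symmetric.
\end{proof}

\paragraph{Remark.}
Let $X,Y$ be independent inputs of a protocol with transcript $M$ and common output $Z$. It is shown in \cite{PP14b} that $(I(Y;M|X),\,I(X;M|Y))\in\RT_0(XZ;YZ)$. Corollary~\ref{cor:main}, where it applies, gives this bound an exact meaning: it is the threshold of leakage at which ideal evaluations of the function on random inputs cease to yield OT. The AND of two independent bits is an example, since $(XZ,YZ)$ is then square-free.

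We do not know whether $\RL=\RT_0$ for every finite correlation. The proofs of Theorems~\ref{thm:exact} and~\ref{thm:general} use only the case $k=1$ of \eqref{eq:J} to construct $Q$. Larger $k$ may give more.

\appendix
\section{Proofs of Lemma~\ref{lem:local} and Claim~\ref{clm:tangent}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $H^*=H(A|B)-r$. We will choose $\theta>0$ small in terms of $\eta$, and then $\delta$ small in terms of $\theta$.

Call $(a,b)\in\cA^N\times\cB^N$ \emph{typical} if its empirical distribution is within $\theta$ of $p$ and
\[
\Pr[A^N=a\mid B^N=b,\ L=L(a,b)]\le2^{-N(H^*-\theta)} .
\]
The shares are typical except with probability $2^{-\Omega(N)}$. Indeed, Hoeffding's inequality handles the empirical distribution and gives $p^N(a|b)\le2^{-N(H(A|B)-\theta/2)}$. Also, the values of $L$ whose probability given $b$ is below $2^{-N(r+\theta/2)}$ have total probability at most $2^{-\theta N/2}$.

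\paragraph{Splitting the Posterior.}
Fix $b$ and the value of $L$. Let $\nu$ be the posterior of $A^N$ restricted to typical strings, without renormalizing. While $\nu$ has mass at least $2^{-\theta N}$, do the following. Choose $q=(q_1,\dots,q_N)\in\cP(\cA)^N$ to maximize
\[
Z(q)=\sum_a\nu(a)\prod_iq_i(a_i)^\theta,\qquad\text{and put}\qquad\mu(a)=\frac{\nu(a)\prod_iq_i(a_i)^\theta}{Z(q)} .
\]
Subtract from $\nu$ the largest multiple of $\mu$ that leaves it nonnegative. The support of $\nu$ shrinks at each step, so the process ends.

Apart from total probability $2^{-\Omega(N)}$, this writes the posteriors as mixtures of distributions $\mu$. Let $\omega$ consist of $b$, the value of $L$, and the index of the component, with a special index for the remainder. We charge the remainder to the additive error, and give it no mass under $P'$.

Fix a component $\mu$ and its $q$. Let $\mu'$ be any distribution supported within the support of $\mu$, with marginals $\mu'_i$. By maximality of $q$ and Jensen's inequality,
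\[
0\ \ge\ \log\frac{Z(\mu'_1,\dots,\mu'_N)}{Z(q)}\ \ge\ \log\Ex_{a\sim\mu}\prod_i\Big(\frac{\mu'_i(a_i)}{q_i(a_i)}\Big)^{\theta}\ \ge\ \theta\sum_iD(\mu'_i\|q_i)-D(\mu'\|\mu).
\]
That is,
\begin{equation}\label{eq:indep}
\sum_iD(\mu'_i\|q_i)\le\frac1\theta\,D(\mu'\|\mu).
\end{equation}
Taking $\mu'=\mu$ shows that the $q_i$ are the marginals of $\mu$.

Comparing $q$ with the uniform distributions gives $Z(q)\ge2^{-\theta N}|\cA|^{-\theta N}$. So $\mu(a)\le2^{-N(H^*-2\theta-\theta\log|\cA|)}$ for every $a$, and
\[
\frac1N\sum_iH(q_i)\ge\frac{H(\mu)}N\ge H^*-2\theta-\theta\log|\cA| .
\]
Let $\alpha_i(x)=(1-\theta)q_i(x)+\theta/|\cA|$. Then $H(\alpha_i)\ge H(q_i)$ by concavity. Every string in the support of $\mu$ is typical, so the model given by the pairs $(b_i,\alpha_i)$ produces a distribution within $2\theta$ of $p$. For small $\theta$, this model is $(r,\eta)$-feasible.

\paragraph{Sampling From a Component.}
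Draw $A^N\sim\mu$, and reveal the pairs $(I_j,A_{I_j})$ one at a time. Let $m_j$ be the $\mu$-probability of the first $j$ revealed symbols at their positions, and let $\mu^{(j)}$ be $\mu$ conditioned on them. Then $D(\mu^{(j)}\|\mu)=\log(1/m_j)$. The likelihood ratio of this experiment to $P'$, given $\omega$, is $\prod_{j=0}^{n-1}\rho_j$, where
\[
\rho_j=\frac{N}{N-j}\cdot\frac{\mu^{(j)}_i(A_i)}{\alpha_i(A_i)}\qquad\text{with }i=I_{j+1}.
\]
Since $\alpha_i\ge(1-\theta)q_i$ and $\alpha_i\ge\theta/|\cA|$, Pinsker's inequality gives
\[
\sum_{x\in\cA}\frac{\mu^{(j)}_i(x)^2}{\alpha_i(x)}\le\frac1{1-\theta}+\frac{|\cA|}\theta\big\|\mu^{(j)}_i-q_i\big\|_1\le\frac1{1-\theta}+\frac{|\cA|}\theta\sqrt{2D(\mu^{(j)}_i\|q_i)} .
\]
Let $G_j$ be the event $m_j\ge(2|\cA|)^{-n}$. Average the last bound over the unused positions $i$, and apply \eqref{eq:indep}. On $G_j$, the expectation of $\rho_j$ given the first $j$ pairs is then at most
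\[
\frac1{1-\delta}\left(\frac1{1-\theta}+\frac{|\cA|}\theta\sqrt{\frac{2\delta\log(2|\cA|)}{\theta(1-\delta)}}\right)\le2^{\eta/2},
\]
provided that $\theta$, and then $\delta$, are small enough. Hence $\Ex\prod_{j<n}\rho_j\one[G_j]\le2^{\eta n/2}$.

The event $G_n$ implies every $G_j$. It fails with probability at most $2^{-n}$, since $A_I$ takes at most $|\cA|^n$ values for each $I$. By Markov's inequality, the likelihood ratio exceeds $2^{\eta n}$ with probability at most $2^{-\eta n/2}+2^{-n}$. Averaging over $\omega$ completes the proof.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:tangent}]
Let $J$ be the closed interval with endpoints $\xi_0$ and $\xi_1$. On $J$ we have $0\le f\le1$, so $1+tf>0$ there. Choose the affine function $\ell$ so that
\[
\psi=w\,\varphi_t\circ f+\ell-\lambda h
\]
satisfies $\psi(\xi_0)=\psi'(\xi_0)=0$. By Taylor's formula, \eqref{eq:tw} says that
\[
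w\big(\varphi_t(0)+\varphi_t'(0)-\varphi_t(1)\big)=d_1,\qquad w\big(\varphi_t(1)-\varphi_t'(1)-\varphi_t(0)\big)=d_2 .
\]
Also $h(\xi')+h'(\xi')(\xi-\xi')-h(\xi)=D(\xi\|\xi')$. So the hypothesis on $d_1$ gives $\psi(\xi_1)=0$, and the hypothesis on $d_2$ then gives $\psi'(\xi_1)=0$. By Rolle's theorem, $\psi''$ has two zeros $z_1<z_2$ in the interior of $J$.

Wherever $1+tf(x)>0$ and $0<x<1$, we have
\[
\psi''(x)=\frac{\lambda}{x(1-x)}-\frac{\lambda}{\chi(x)^2},\qquad\text{where }\ \chi(x)=\sqrt{\lambda/w}\;|\xi_1-\xi_0|\,(1+tf(x)).
\]
Thus the affine function $\chi$ meets the strictly concave function $\sqrt{x(1-x)}$ at $z_1$ and $z_2$. It lies strictly below that function on $(z_1,z_2)$, and strictly above it on $[0,z_1)\cup(z_2,1]$. In particular $\chi$, and hence $1+tf$, is positive on all of $[0,1]$.

It follows that $\psi$ is convex on $[0,z_1]$ and on $[z_2,1]$, and concave on $[z_1,z_2]$. Each outer interval contains one of $\xi_0,\xi_1$, where $\psi=\psi'=0$. So $\psi\ge0$ on both outer intervals, and concavity gives $\psi\ge0$ on $[z_1,z_2]$.
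\end{proof}

\end{document}
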